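# On the best approximation factor for density estimation with incomplete data

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider density estimation from a finite class of candidates, none of which has to be correct, when part of each observation is missing at random with an unknown selection probability of at least $\pi_0$. We find the smallest factor $C$ for which an estimator can come within $C$ times the error of the best candidate, uniformly and up to a vanishing remainder. It is $1+1/\pi_0$ for squared Hellinger distance, $2/\pi_0$ for total variation, and $4/\pi_0-1$ for total variation when a candidate must be selected. For covariates in $[0,1]^d$ and selection probabilities with Lipschitz constant $n^{\beta/d}$, these values persist for all $\beta>1$ and drop to $2,2,3$ for $\beta<1$. If the covariate density is also Lipschitz and bounded away from zero, the drop takes infinitely many steps: for $1+1/k<\beta<1+1/(k-1)$ the factors are $1+\Gamma_k$, $1+\Gamma_k$ and $1+2\Gamma_k$, where $\Gamma_k=\coth^2(k\operatorname{artanh}\sqrt{\pi_0})$.

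**Keywords:** Incomplete data, density, oracle inequality, lower bound, Hellinger distance, Chebyshev polynomial.

## 1 Introduction

Mojirsheibani, Manley and Pouliot (2017) study inverse weighted density and regression estimators for data missing at random. Their Theorem 4, which follows the approach of van de Geer (1993), bounds the Hellinger error of a weighted maximum likelihood estimator when the true density belongs to the fitted class. Their Theorem 5, on regression, needs no such condition: it compares the estimator with the best member of the class, with leading constant one. Both results assume a positive, smooth selection probability and a smooth covariate density. More recently, Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) have obtained rates for smooth densities by methods that do not estimate the selection probability.

In this paper we ask how far the density theorem can be pushed toward the form of the regression theorem. We determine the best leading constant, and how it depends on each of the three assumptions.

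### 1.1 Background and tools

Let $Z=(X,V)\in\mathbb R^d\times\mathbb R^p$ have density $g_0$. We observe $n$ iid copies of $O=(X,\xi,\xi V)$, where $\xi\in\{0,1\}$ and

$$\mathbb P\{\xi=1\mid X,V\}=\pi(X).\tag{1}$$

Let $\mathcal G=\{g_1,\dots,g_M\}$, $M\ge2$, be a class of densities, and write $f_j$ for the $X$-marginal of $g_j$, $0\le j\le M$. The loss $\rho$ is one of

$$\rho_H^2(g,g')=\tfrac12\int(\sqrt g-\sqrt{g'})^2,\qquad \rho_{TV}(g,g')=\tfrac12\|g-g'\|_1,$$

and $\rho(\mathcal G,g_0)=\min_{j\ge1}\rho(g_j,g_0)$. Given sets $\mathcal M_n$ of pairs $(g_0,\pi)$, call $C$ *attainable* if, for every finite $\mathcal G$ and every $\epsilon>0$, there are density estimators with

$$\sup_{(g_0,\pi)\in\mathcal M_n}\mathbb P\{\rho(\hat g_n,g_0)>C\rho(\mathcal G,g_0)+\epsilon\}\to0.\tag{2}$$

Since $\rho\le1$, the infimum of the attainable factors is itself attainable. We call it the *best factor*. A *selector* is an estimator with values in $\mathcal G$.

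For complete data, Yatracos (1985) and Devroye and Lugosi (2001) attain the factor 3 in total variation. The optimal values are due to Chan et al. (2014) and Bousquet et al. (2019), and we record them for comparison.

**Theorem 1** *With complete data and an arbitrary true density, the best factor for $\rho_{TV}$ is 2. For selectors it is 3.*

Hellinger inequalities of the type (2), with larger constants, are given by Birgé (2006) and Baraud et al. (2017).

Our estimators update weights on the candidates and average the results, as in Yang and Barron (1999). Throughout, $a$ denotes a probability vector with $M$ positive entries. Given functions $R_j(a,o)>0$ with $\sum_ja_jR_j(a,o)=1$, put

$$a^{(1)}_j=1/M,\qquad a^{(t+1)}_j=a^{(t)}_jR_j(a^{(t)},O_t).\tag{3}$$

**Lemma 1** *Let $O_1,\dots,O_N$ be iid and fix $j$. If $\mathbb E[1/R_j(a,O_1)]\le e^{-D(a)}$ for every $a$, then $\mathbb P\{\sum_{t\le N}D(a^{(t)})>u\}\le Me^{-u}$ for every $u$.*

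Indeed, $\prod_t e^{D(a^{(t)})}/R_j(a^{(t)},O_t)$ has mean at most one, while $\prod_tR_j(a^{(t)},O_t)=Ma_j^{(N+1)}\le M$. The lemma follows by Markov's inequality.

A special case is exponential weighting (Freund and Schapire (1997)), where $R_j=e^{\lambda U_j}/\sum_la_le^{\lambda U_l}$ for scores $U_l(a,O)$. Suppose that $|U_l|\le A=A(a,O)$ and $2\lambda A\le1$. Since $e^x\le1+x+x^2$ on $[-1,1]$, Lemma 1 applies whenever

$$D(a)\le\lambda\,\mathbb E\Big[U_j-\sum_la_lU_l\Big]-4\lambda^2\,\mathbb EA^2.\tag{4}$$

### 1.2 The difficulty with unknown selection probabilities

Suppose that $g_0$ differs from a candidate $g_1$ by a small mass $t$ of unusual values of $V$. Let this mass sit on a small, finely scattered set of covariate values where $\pi=1$, with $\pi=\pi_0$ elsewhere. The data then resemble those from a second candidate $g_2$, which spreads a mass $t/\pi_0$ of such values evenly. An estimator has to follow $g_2$, because $g_2$ might be exactly correct. It thus misses the true mass $t$ and adds a false mass $t/\pi_0$.

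Hiding such features in a rough selection probability goes back to Robins and Ritov (1997), and Ma et al. (2024) study the amplification of contamination by missingness in mean estimation. To find exact factors we must also account for two further effects. In total variation, an error in the marginal density of $X$ can almost double the damage. In the other direction, rare groups of observations with nearly equal covariates can reduce it, even when $\pi$ cannot be estimated consistently.

### 1.3 Summary of main results

1. Assuming only (1) and $\pi\ge\pi_0$, we show that the best factors are $1+1/\pi_0$ for $\rho_H^2$, $2/\pi_0$ for $\rho_{TV}$, and $4/\pi_0-1$ for selectors in $\rho_{TV}$.

2. For $X\in[0,1]^d$, we find the three factors when the Lipschitz constant of $\pi$ grows like a power of $n$, with and without regularity of $f_0$. Only the exponents at which the factors jump are left out.

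3. Under the assumptions in 1, we give exponential bounds that hold for every $n$. The total variation bound has exactly the best factors, and the Hellinger bound has a factor arbitrarily close to the best.

## 2 Main results

### 2.1 The best factors

Fix $0<\pi_0<1$, $B\ge1$ and $0\le\beta\le\infty$. The following are quantitative forms of three assumptions of Mojirsheibani et al. (2017), whose labels we keep. Their (A2) concerns a kernel and is not needed here.

**(A1)** $\pi(x)\ge\pi_0$ for all $x$.

**(A3)** $f_0$ is $B$-Lipschitz on $[0,1]^d$, and $1/B\le f_0\le B$ there.

**(A4)** $\pi$ is Lipschitz with constant $n^{\beta/d}$. For $\beta=\infty$ nothing is required.

For $k\ge1$ define

$$\Gamma_k=\coth^2\big(k\operatorname{artanh}\sqrt{\pi_0}\big).\tag{5}$$

Thus $\Gamma_1=1/\pi_0$, $\Gamma_2=(1+\pi_0)^2/(4\pi_0)$, and $\Gamma_k\downarrow1$. Put $I_1=(2,\infty]$, and $I_k=(1+\frac1k,\,1+\frac1{k-1})$ for $k\ge2$.

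**Theorem 2** *Let $d,p\ge1$ and let all densities be supported by $[0,1]^d\times\mathbb R^p$. If $\mathcal M_n$ consists of all pairs satisfying the listed assumptions, the best factors are as follows.*

| | Assumptions | $\rho_H^2$ | $\rho_{TV}$ | $\rho_{TV}$, selectors |
|---|---|---|---|---|
| (a) | (A1), (A4), $1<\beta\le\infty$ | $1+1/\pi_0$ | $2/\pi_0$ | $4/\pi_0-1$ |
| (b) | (A1), (A3), (A4), $\beta\in I_k$ | $1+\Gamma_k$ | $1+\Gamma_k$ | $1+2\Gamma_k$ |
| (c) | (A1), (A4), $\beta<1$, with or without (A3) | $2$ | $2$ | $3$ |

*Moreover, if $C$ is smaller than the stated value, there are a class of two densities and an $\epsilon>0$ for which the supremum in (2) has lower limit at least $1/2$, for every sequence of estimators (selectors, in the last column).*

We prove Theorem 2 in the Appendix. Row (c) covers the setting of Mojirsheibani et al. (2017) with fixed smoothness constants. Even there, the constant one of their regression theorem cannot be carried over to densities.

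To read the other rows, note that about $n^\beta$ cubes are needed to make $\pi$ nearly constant on each. Under (A3), the index $k$ is the largest number of observations likely to share a cube. Such groups let us estimate weights that are polynomials of degree $k$ in $\pi$ with no constant term. The smallest ratio of maximum to minimum for a positive weight of this kind on $[\pi_0,1]$ is $\Gamma_k$. Without (A3), a few cubes of negligible total probability can mask this information.

The next two subsections give the estimators for row (a). They place no restriction on the support of $X$.

### 2.2 Estimation in Hellinger distance

Let $g_a=\sum_ja_jg_j$ and $f_a=\sum_ja_jf_j$. With the convention $0/0=1$, put

$$\Lambda_j(a,O)=\begin{cases}g_j(Z)/g_a(Z)&\text{if }\xi=1,\\ f_j(X)/f_a(X)&\text{if }\xi=0.\end{cases}$$

Fix $0<\eta\le1/3$, run (3) with $R_j=1-\eta+\eta\Lambda_j$, and set $\hat g_n=n^{-1}\sum_{t\le n}g_{a^{(t)}}$. The update is the Soft-Bayes rule of Orseau et al. (2017), applied to the likelihood of the observed data. It uses neither $\pi$ nor $\pi_0$.

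**Theorem 3** *Under (A1), for every density $g_0$, every $n\ge1$ and every $\epsilon>0$,*

$$\mathbb P\Big\{\rho_H^2(\hat g_n,g_0)>\Big(1+\frac1{(1-\eta)\pi_0}\Big)\rho_H^2(\mathcal G,g_0)+\epsilon\Big\}\le M e^{-2\eta n\pi_0\epsilon}.$$

Infinite classes can be handled by covering. Suppose that $g_0$ lies in a class whose members are all within $\pi_0\epsilon/5$, in $\rho_H^2$, of one of $M$ given densities. Then $\eta=1/3$ yields $\mathbb P\{\rho_H^2(\hat g_n,g_0)>\epsilon\}\le Me^{-n\pi_0\epsilon/3}$. Compared with Theorem 4 of Mojirsheibani et al. (2017), which uses a different covering number, the exponent is linear in $\epsilon$ and there is no term for estimating $\pi$.

PROOF OF THEOREM 3

Put $b=1/(1-\eta)$ and $\varphi(y)=(y-1)/(1-\eta+\eta y)$. For $y\ge0$ we have $|\varphi(y)|\le1/\eta$ and $\varphi(y)\le y-1$. For later use, let $w(x)$ be any function with values in an interval $[1,\Gamma]$, and define

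$$\ell_j(a)=\int g_0\big[w\,\varphi(g_j/g_a)+(\Gamma-w)\,\varphi(f_j/f_a)\big].\tag{6}$$

We first show that

$$\sum_ja_j\ell_j(a)\le0,\qquad \ell_j(a)\ge2\rho_H^2(g_a,g_0)-2(1+b\Gamma)\rho_H^2(g_j,g_0).\tag{7}$$

The first inequality follows from $\varphi(y)\le y-1$. For the second, let

$$\Delta(s,t,y)=b(\sqrt t-\sqrt y)^2+y\,\varphi(t/s)+s-t.$$

By Lemma 2 of the Appendix, $\Delta$ is nonnegative and at least $(\sqrt s-\sqrt y)^2-(\sqrt t-\sqrt y)^2$. Since $1\le w\le\Gamma$,

$$\int w\,\Delta(g_a,g_j,g_0)\,dz+\int(\Gamma-w)\,\Delta(f_a,f_j,f_0)\,dx\ \ge\ 2\rho_H^2(g_a,g_0)-2\rho_H^2(g_j,g_0).$$

Now expand the left side. The terms containing $\varphi$ add up to $\ell_j(a)$. The linear terms add up to $\Gamma\int(f_a-f_j)=0$. The squares add up to at most $2b\Gamma\rho_H^2(g_j,g_0)$, because $(\sqrt{f_j}-\sqrt{f_0})^2\le\int(\sqrt{g_j}-\sqrt{g_0})^2dv$. This proves (7).

Take $w=\pi/\pi_0$ and $\Gamma=1/\pi_0$, so that $\mathbb E\varphi(\Lambda_j)=\pi_0\ell_j(a)$. Since $1/R_j=1-\eta\varphi(\Lambda_j)$, Lemma 1 applies with $D(a)=\eta\pi_0\ell_j(a)$. Let $g_j$ be the best candidate and let $u=2\eta n\pi_0\epsilon$. The theorem follows from (7) and the convexity of $\rho_H^2(\cdot,g_0)$. □

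### 2.3 Estimation in total variation

Here we replace the mixture $g_a$ by a pointwise quantile of the candidates. Let $\alpha_1<\dots<\alpha_L=1$ be the positive subset sums of $a$, and put

$$q_l(z)=\min\Big\{q:\sum_{j:\,g_j(z)\le q}a_j\ge\alpha_l\Big\}.$$

These functions increase from $q_1=\min_jg_j$ to $q_L=\max_jg_j$. Hence, for some $l$, a convex combination $g_a^*$ of $q_l$ and $q_{l+1}$ is a density. At every $z$,

$$\sum_{j:\,g_j<g_a^*}a_j\le\alpha_l\le\sum_{j:\,g_j\le g_a^*}a_j.$$

Put $\psi_j=\operatorname{sign}(g_a^*-g_j)$ where $g_j\ne g_a^*$. By the last display, the remaining $\psi_j(z)$ can be given a common value in $[-1,1]$ so that, with $c=2\alpha_l-1$,

$$\sum_ja_j\psi_j\equiv c,\qquad\int\psi_j(g_a^*-g_j)=\|g_a^*-g_j\|_1.\tag{8}$$

Let $m_j(x)=\int\psi_j(x,v)g_j(x,v)\,dv/f_j(x)$, with $m_j=0$ where $f_j=0$. Put $r=c-\sum_ja_jm_j$ and $S=\{x:r(x)>\kappa\}$, where $\kappa\ge0$. Our scores are

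$$U_j=\int\psi_jg_a^*-m_j(X)-\frac{\xi\,\mathbb I_S(X)}{\pi_0}\big(\psi_j(Z)-m_j(X)\big).\tag{9}$$

Given $0<\epsilon\le1$, take $\kappa=\epsilon/4$ and use exponential weighting with $\lambda=\pi_0\epsilon/128$. Let $\hat g_n=n^{-1}\sum_{t\le n}g^*_{a^{(t)}}$, and let $\tilde g_n$ be the candidate closest to $\hat g_n$ in total variation.

The plan of controlling the distance from the estimator to each candidate, through tests such as (8), is that of Bousquet et al. (2019, 2021). The form of (9) is the augmented inverse weighting of Robins et al. (1994). What replaces an estimate of $\pi$ is the set $S$, which is chosen so that the unknown bias has a favourable sign.

**Theorem 4** *Under (A1), for every density $g_0$ and every $n\ge1$, with probability at least $1-Me^{-n\pi_0\epsilon^2/256}$,*

$$\rho_{TV}(\hat g_n,g_0)\le\frac2{\pi_0}\rho_{TV}(\mathcal G,g_0)+\epsilon\quad\text{and}\quad\rho_{TV}(\tilde g_n,g_0)\le\Big(\frac4{\pi_0}-1\Big)\rho_{TV}(\mathcal G,g_0)+\epsilon.$$

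PROOF OF THEOREM 4

Again let $w(x)\in[1,\Gamma]$ be arbitrary. Put $h_j=m_j+\mathbb I_Sw(\psi_j-m_j)$ and $\ell_j(a)=\int\psi_jg_a^*-\int h_jg_0$. We claim that

$$\sum_ja_j\ell_j(a)\le\kappa\Big(1-\int_Swf_0\Big),\qquad\ell_j(a)\ge\|g_a^*-g_j\|_1-(2\Gamma-1)\|g_0-g_j\|_1.\tag{10}$$

By (8), the sum on the left equals $\int r(1-\mathbb I_Sw)f_0$. Off $S$ we have $r\le\kappa$, while on $S$ we have $r>\kappa$ and $1-w\le0$. This gives the first inequality. Since $\mathbb I_Sw$ depends on $x$ only, $\int h_jg_j=\int\psi_jg_j$. Therefore

$$\ell_j(a)=\|g_a^*-g_j\|_1+\int h_j(g_j-g_0),$$

and $|h_j|\le2\Gamma-1$ gives the second inequality.

Now take $w=\pi/\pi_0$ and $\Gamma=1/\pi_0$, so that $\mathbb EU_j=\ell_j(a)$. The scores are bounded by $A=2+2\xi\mathbb I_S(X)/\pi_0$, and $2\lambda A\le1$. With $J=\int_Swf_0$ we have $\mathbb EA^2\le8+8J/\pi_0$. Thus

$$\sum_la_l\ell_l(a)+4\lambda\mathbb EA^2\le\frac\epsilon4(1-J)+32\lambda+\frac\epsilon4J\le\frac\epsilon2.$$

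By (4), Lemma 1 applies with $D(a)=\lambda(\ell_j(a)-\epsilon/2)$. Let $g_j$ be the best candidate and let $u=n\lambda\epsilon/2$. By (10) and convexity, with the stated probability,

$$\rho_{TV}(\hat g_n,g_j)\le(2\Gamma-1)\rho_{TV}(\mathcal G,g_0)+\epsilon/2.\tag{11}$$

Also $\rho_{TV}(\tilde g_n,g_j)\le2\rho_{TV}(\hat g_n,g_j)$. The triangle inequality completes the proof. □

**Remarks.**

Theorem 3 extends to arbitrary patterns of missingness. Suppose that the set $s$ of coordinates is observed with probability $\pi_s(z_s)$, and that the full vector is observed with probability at least $\pi_0$. Let $\Lambda_j$ be the ratio of the corresponding marginal densities. In the proof of (7), replace the two integrals by $\pi_0^{-1}\sum_s\int\pi_s\Delta(g_{a,s},g_{j,s},g_{0,s})\,dz_s$. Since $\sum_s\pi_s=1$, the expansion is unchanged.

The proof of Theorem 2 uses several ideas from functional estimation. Chebyshev polynomials and moment matching are used by Wu and Yang (2019) for support size and by Ma et al. (2022) for off-policy evaluation. See also Zeng et al. (2024) on treatment effects with many covariate categories. Bias reduction by higher order U-statistics is developed by Robins et al. (2008), and thresholds like the endpoints of $I_k$ occur in Kong and Valiant (2018). Masking moments with a few heavy cells is a device from distribution testing; see Valiant (2011).

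Theorem 2 does not cover $\beta=1$, or $\beta=1+1/k$ under (A3). We have also not determined the best Hellinger factor for selectors.

## 3 Numerical examples

The values below are computed from (5).

**Example A.** *[The Hellinger factor under (A3).]* Table 1 shows how the factor approaches 2 as $\pi$ becomes smoother.

Table 1: The best factor for $\rho_H^2$ under (A1), (A3) and (A4).

| $\pi_0$ | $\beta>2$ | $\frac32<\beta<2$ | $\frac43<\beta<\frac32$ | $\frac54<\beta<\frac43$ | $\beta<1$ |
|---|---|---|---|---|---|
| 1/4 | 5 | 2.56 | 2.16 | 2.05 | 2 |
| 1/9 | 10 | 3.78 | 2.65 | 2.28 | 2 |
| 1/100 | 101 | 26.50 | 12.71 | 7.89 | 2 |

**Example B.** *[The value of (A3).]* Let $\pi_0=1/4$ and $\beta=7/4$. Without (A3) the three factors are $5$, $8$ and $15$. With (A3) they are $2.5625$, $2.5625$ and $4.125$. The gain comes from pairs of observations with nearly equal covariates. Give a complete case the weight 1 if its partner is complete, and the weight 5 otherwise. The expected weight is then about $\pi(5-4\pi)$, which lies in $[1,25/16]$. The weight $\xi/\pi_0$ has expectation $4\pi$, which ranges over $[1,4]$.

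## 4 Appendix

We first state four lemmas. Their proofs follow the proof of Theorem 2.

**Lemma 2** *Let $0<\eta\le1/3$ and $s,t,y\ge0$, with $t=0$ if $s=0$. Then $\Delta(s,t,y)\ge\max\{0,\,(\sqrt s-\sqrt y)^2-(\sqrt t-\sqrt y)^2\}$.*

Let $T_k$ be the Chebyshev polynomial of degree $k$. Put $y(u)=(1+\pi_0-2u)/(1-\pi_0)$ and $\tau_k=T_k(y(0))$. Since $y(0)=\cosh(2\operatorname{artanh}\sqrt{\pi_0})$, we have $\Gamma_k=(\tau_k+1)/(\tau_k-1)$. The polynomial

$$P_k(u)=\frac{\tau_k-T_k(y(u))}{\tau_k-1}$$

vanishes at zero and maps $[\pi_0,1]$ into $[1,\Gamma_k]$.

Let $u_0<\dots<u_k$ be the points of $[\pi_0,1]$ with $T_k(y(u_i))=(-1)^i$. For polynomials $Q$ of degree at most $k$, Lagrange interpolation gives $Q(0)=\sum_i c_iQ(u_i)$, where $c_i=\prod_{l\ne i}u_l/(u_l-u_i)$ has sign $(-1)^i$. Taking $Q=1$ and $Q=T_k\circ y$ shows that $\sum c_i=1$ and $\sum|c_i|=\tau_k$. Dividing the positive and negative parts by $(\tau_k+1)/2$ yields measures $\mu_\pm$ on $[\pi_0,1]$ with

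$$\int d\mu_+=1,\qquad\int d\mu_-=1/\Gamma_k,\qquad\int u^i\,d\mu_+=\int u^i\,d\mu_-\quad(1\le i\le k).\tag{12}$$

For the upper bounds, reserve half of the data as a pilot sample. Split the rest into $N=\lceil\log n\rceil$ blocks of equal size $n'\asymp n/\log n$. In case (b) put $w=P_k(\pi)$ and $\Gamma=\Gamma_k$. In case (c) put $w=1$ and $\Gamma=1$.

**Lemma 3** *In cases (b) and (c) there are positive numbers $\kappa_n\to0$, and statistics $\hat\nu(\psi)$ based on the pilot sample and one block, with the following property. Outside a pilot event whose probability tends to zero uniformly over $\mathcal M_n$,*

$$\mathbb E\Big[\Big|\hat\nu(\psi)-\int w\psi g_0\Big|\ \Big|\ \text{pilot}\Big]\le\kappa_n\|\psi\|_\infty\quad\text{for every bounded }\psi.$$

*In case (b) the pilot sample also gives $\tilde f$ with values in $[1/B,B]$ and, outside that event, $\|\tilde f-f_0\|_1\le\kappa_n$.*

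For the lower bounds, fix densities $e_0,e_1$ on $\mathbb R^p$ with disjoint supports. Identify a vector $\gamma=(\gamma_0,\gamma_1)$ with the function $\gamma_0e_0+\gamma_1e_1$, and write $|\gamma|=|\gamma_0|+|\gamma_1|$. A *type* is a pair $(u,\gamma)$ with $u\in[\pi_0,1]$ and $\gamma$ nonnegative and nonzero. Its *signature* is

$$\sigma=(\sigma_*,\sigma_0,\sigma_1)=\big((1-u)|\gamma|,\ u\gamma_0,\ u\gamma_1\big).$$

Two laws on types are *$k$-matched* if their signatures have the same mixed moments of degree at most $k$.

**Lemma 4** *Let $\Pi,\Pi'$ be finitely supported laws on types, and let $k\ge1$ and $\zeta>0$. Measure the size of a change from $\Pi$ to $\tilde\Pi$ by $\int(1+|\gamma|)\,d|\tilde\Pi-\Pi|$.*

*(i) If $\Pi,\Pi'$ are 1-matched, changes of size at most $\zeta$ make them $k$-matched.*

*(ii) If all their types have $|\gamma|=1$ and their moments of degree at most $k$ differ by at most $\zeta$, changes of size at most $C(k,\pi_0)\zeta$ make them $k$-matched while keeping $|\gamma|=1$.*

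*In both cases the new laws are finitely supported.*

A *prior* consists of two finitely supported laws on types, one for each of the halves $\{x_1<1/2\}$ and $\{x_1\ge1/2\}$ of the cube. It generates a random pair $(g_0,\pi)$ as follows.

Fix a small $\delta>0$ and a smooth $\chi:[0,1]^d\to[0,1]$ that vanishes near the boundary and equals one on a *core* of volume at least $1-\delta^3$. Split the cube into $K$ equal cubic cells, with $K^{1/d}$ even, and rescale $\chi$ to each cell. Draw the types of the cells independently. On a cell of type $(u,\gamma)$ put

$$\pi=1-(1-u)\chi,\qquad\bar g(x,\cdot)=\begin{cases}\gamma&\text{on the core},\\|\gamma|e_0&\text{off the core}.\end{cases}$$

Finally, let $g_0=\bar g/\int\bar g$.

**Lemma 5** *Suppose that two fixed priors are $k$-matched on each half, and that $\mathbb E|\gamma|>1/2$ on each half. If $n^{k+1}/K^k\to0$, the total variation distance between the two resulting laws of $(O_1,\dots,O_n)$ tends to zero.*

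PROOF OF THEOREM 2

*Upper bounds.* Case (a) follows from Theorems 3 and 4. In the other cases, condition on a pilot sample outside the exceptional event of Lemma 3.

Suppose that we have uniformly bounded numbers $\ell_j(a)$ with $\sum_ja_j\ell_j(a)\le o(1)$, and estimates $U_j(a)$ from one block with $\mathbb E|U_j(a)-\ell_j(a)|=o(1)$. Both statements are to be uniform in $a$ and over $\mathcal M_n$. By truncation, the $U_j$ may be taken uniformly bounded. Use exponential weighting over the $N$ blocks with $\lambda=N^{-1/2}$. Then (4) holds with $D(a)=\lambda(\ell_j(a)-o(1))$. For each $j$ and $\epsilon>0$, Lemma 1 gives, uniformly over $\mathcal M_n$,

$$\mathbb P\Big\{N^{-1}\sum_{t\le N}\ell_j(a^{(t)})>\epsilon\Big\}\to0.\tag{13}$$

For $\rho_H^2$, use the numbers (6). The terms involving $w$ are estimated by Lemma 3, and the remaining term by an average over the $X_i$. By (7) and (13), the average of the $g_{a^{(t)}}$ attains $1+\Gamma/(1-\eta)$. Since $\eta$ is arbitrary, $1+\Gamma$ is attainable.

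For $\rho_{TV}$ in case (c), use the numbers in (10) with $\kappa=0$, estimated in the same way. The argument at (11) gives the factors 2 and 3.

For $\rho_{TV}$ in case (b), keep $g_a^*,\psi_j,m_j,c$ from Section 2.3, but put

$$S=\Big\{c\tilde f>\sum_ja_jm_jf_j\Big\},\qquad\ell_j(a)=\|g_a^*-g_j\|_1-\int\mathbb I_Sw\psi_j(g_0-g_j).$$

Clearly $\ell_j(a)\ge\|g_a^*-g_j\|_1-\Gamma\|g_0-g_j\|_1$. By (8),

$$\sum_ja_j\ell_j(a)=\int(1-\mathbb I_Sw)\Big(cf_0-\sum_ja_jm_jf_j\Big)\le\Gamma\|\tilde f-f_0\|_1,$$

because the integrand becomes nonpositive when $f_0$ is replaced by $\tilde f$.

Lemma 3 estimates $\int\mathbb I_Sw\psi_jg_0$. The other unknown term is $\int_Swm_jf_j$. Estimate it by $\hat\nu(\psi)$ with $\psi=\mathbb I_S\,\mathbb I\{f_j\le\kappa_n^{-1/2}\}\,m_jf_j/\tilde f$. The expected error is at most

$$\Gamma\int f_j\,\mathbb I\{f_j>\kappa_n^{-1/2}\}+(\Gamma+1)B\kappa_n^{1/2}=o(1).$$

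So (13) holds, and (11) follows with $\Gamma$ in place of $2\Gamma-1$. This gives the factors $1+\Gamma_k$ and $1+2\Gamma_k$.

*Lower bounds.* We construct priors $\Pi_\theta$ and candidates $g^\theta$, with $\theta\in\{-1,0,1\}$ for $\rho_{TV}$ and $\theta\in\{0,1\}$ for $\rho_H^2$. Under $\Pi_\theta$, as $K\to\infty$, the loss $\rho(g^{\theta'},g_0)$ will converge in probability to

$$c_0\delta^2\big\{|\theta|+H|\theta-\theta'|+o(1)\big\}.\tag{14}$$

Here $c_0,H>0$ are constants and $o(1)$ refers to $\delta\to0$.

The limits exist by the law of large numbers over the cells. In computing them we may ignore the region outside the cores, and any change of size $O(\delta^3)$ in the laws on types. Indeed, after coupling the types, these alter $g_0$ by $O(\delta^3)$ in $L_1$ in the limit, normalization included. They therefore alter $\rho_{TV}$ by $o(\delta^2)$ and $\rho_H$ by $o(\delta)$.

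*First family.* Let $\mu_\pm$ satisfy (12), and write $\Gamma=\Gamma_k$. Put $s_0=1/2$ for $\rho_{TV}$ and $s_0=\delta^2$ for $\rho_H^2$. On both halves, $\Pi_\theta$ draws a type $(u,(1-s,s))$ as follows:

- with probability $1/(1+\delta/\Gamma)$, draw $u$ from $\mu_+$ and set $s=s_0-\theta\delta^2$;
- otherwise, draw $u$ from $\Gamma\mu_-$ and set $s=s_0+\theta\delta$.

The candidate $g^\theta$ has $s=s_0-\theta\delta^2$ at every $x$.

Cells of the first kind contribute $\delta^2(|\theta-\theta'|+o(1))$ to $\rho_{TV}$, or to $2\rho_H^2$ in the Hellinger version. Cells of the second kind contribute $\delta^2(|\theta|/\Gamma+o(1))$. Thus (14) holds with $H=\Gamma$.

The signature is an affine function of $(u,\,u(s-s_0))$. Consider the moments of $u^i(u(s-s_0))^l$ with $i+l\le k$. For $l=0$ they do not depend on $\theta$. For $l=1$ they vanish, by (12). For $l\ge2$ they are $O(\delta^3)$. Hence the laws are 1-matched, and their moments of degree at most $k$ differ by $O(\delta^3)$.

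The same computation applies with $k=1$ and $\Gamma=1$ if both $\mu_\pm$ are the unit mass at $u=1$.

*Second family.* This family is used for $\rho_{TV}$ only. Fix $\bar u\in(\pi_0,1)$ and put $\bar\gamma=(1-2\delta,2\delta)$. For $t\in\{-\delta,0,\delta\}$, define $\gamma^t$ and $u^t$ by

$$\gamma^t=\frac{1-\delta t}{\bar u-\delta t}(\bar u\bar\gamma-\delta te_1),\qquad(1-\delta)u^t+\delta=\frac{\bar u-\delta t}{1-\delta t}.$$

Draw the type $(u^t,\gamma^t)$ with probability $1-\delta$, and $(1,\gamma^t+te_1)$ with probability $\delta$. Both are valid types for small $\delta$. We have $|\gamma^t|=1-\delta t$, $\mathbb E|\gamma|=1$ and $\mathbb E[u\gamma]=\bar u\bar\gamma$. So the three laws are 1-matched.

Let $\Pi_\theta$ use $t=\theta\delta$ on the left half and $t=-\theta\delta$ on the right half. Let $g^\theta$ equal the corresponding $\gamma^t$ on each half. It is a density because the two values of $t$ cancel. Direct calculation gives

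$$\gamma^t-\bar\gamma=\frac{\delta t}{\bar u-\delta t}\big[(1-\bar u)\bar\gamma-(1-\delta t)e_1\big]=\frac{\delta t}{\bar u}\big[(1-\bar u)e_0-e_1+o(1)\big].$$

Cells of the first kind thus contribute $\delta^2((2/\bar u-1)|\theta-\theta'|+o(1))$ to $\|g^{\theta'}-g_0\|_1$. The others contribute $\delta^2(|\theta|+o(1))$. So (14) holds with $H=2/\bar u-1$.

*Indistinguishability.* The selection probability has Lipschitz constant at most $C_\delta K^{1/d}$, so (A4) permits $K\asymp n^\beta$. If $\beta=\infty$, use $\beta=3$ instead. Fix the two values of $\theta$ to be compared.

In case (a), use the first family with $\Gamma=\Gamma_1$ for $\rho_H^2$, and the second family with $\bar u$ close to $\pi_0$ for $\rho_{TV}$. Choose an integer $k'$ with $k'\beta>k'+1$. By Lemma 4(i) with $\zeta=\delta^3$, make the two priors $k'$-matched on each half.

In case (b), use the first family with $\Gamma=\Gamma_k$ and apply Lemma 4(ii). All types have $|\gamma|=1$, so $f_0\equiv1$ and (A3) holds. Also $k\beta>k+1$.

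In case (c), use the first family with $\Gamma=1$. Here $\pi\equiv1$ and $f_0\equiv1$ for every $K$. The priors are 1-matched, and we take $K\asymp n^3$.

In each case, Lemma 5 shows that the distance between the two laws of the data tends to zero.

*Conclusion.* Let $0\le C<1+H$, $\mathcal G=\{g^0,g^1\}$ and $\epsilon=\delta^3$. Say that an estimator *fails* if the event in (2) occurs. We disregard events of vanishing probability.

Under $\Pi_0$, by (14) and the triangle inequality for $\rho_{TV}$ or $\rho_H$, an estimator that does not fail satisfies $\rho(\hat g_n,g^0)\le\omega(\delta)\delta^2$, for some deterministic $\omega(\delta)\to0$. Under $\Pi_1$, this last inequality implies

$$\rho(\hat g_n,g_0)\ge c_0\delta^2(1+H-o(1)),\qquad\text{whereas}\qquad C\rho(\mathcal G,g_0)+\epsilon=c_0\delta^2(C+o(1)).$$

For a small fixed $\delta$ this is a failure. The event $\{\rho(\hat g_n,g^0)\le\omega(\delta)\delta^2\}$ has asymptotically the same probability under both priors. Hence the two failure probabilities have a sum with lower limit at least one.

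For selectors, let $C<1+2H$ and $\mathcal G=\{g^{-1},g^1\}$. By (14), selecting $g^{-\theta}$ under $\Pi_\theta$ is a failure for small $\delta$, and the same conclusion follows.

Substituting the values of $H$, and letting $\bar u\downarrow\pi_0$ in the second family, gives all the lower bounds. □

PROOF OF LEMMA 2

The case $s=0$ is immediate. By homogeneity, let $s=1$, $t=r^2$ and $y=v^2$, with $r,v\ge0$. Put $m=1-\eta+\eta r^2$. Since $b+\varphi(r^2)=br^2/m$, we find $\Delta=b(rv-m)^2/m\ge0$.

Next, with $q=(2-\eta)r-(1-\eta)$,

$$\Delta-(1-v)^2+(r-v)^2=b\Big(\frac{r^2v^2}m-2qv+r^2\Big)\ge2bv\Big(\frac{r^2}{\sqrt m}-q\Big).$$

This is nonnegative if $q\le0$. If $q>0$, then $2r>1-\eta$, and we use the identity

$$r^4-mq^2=(r-1)^2\Big[\big(1-\eta(2-\eta)^2\big)r^2+(1-\eta)^2(2r-1+\eta)\Big].$$

Its right side is nonnegative because $\eta(2-\eta)^2\le25/27$. □

PROOF OF LEMMA 3

We may assume that $\|\psi\|_\infty\le1$.

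*Case (c).* Take $K\asymp n^{\beta'}$ equal cells, with $\beta<\beta'<1$. On each cell let $\tilde\pi$ be the pilot average of $\xi$, truncated to $[\pi_0,1]$, with $\tilde\pi=1$ on empty cells.

Given that a cell holds $l$ pilot points, the mean squared error at any of its points is at most $d\,n^{2\beta/d}K^{-2/d}+2/(l+1)$. If the cell has probability $q$, then $\mathbb E[1/(l+1)]=O(1/(nq))$. Therefore

$$\mathbb E\int(\tilde\pi-\pi)^2f_0=O\big(n^{2(\beta-\beta')/d}+K/n\big)=o(1).$$

Let $\hat\nu(\psi)$ be the block average of $\xi\psi(Z)/\tilde\pi(X)$. Its conditional bias is at most $\pi_0^{-1}\int|\tilde\pi-\pi|f_0$, and its conditional variance is at most $1/(n'\pi_0^2)$. Markov's inequality gives the claim.

*Case (b).* Let $\tilde f$ be the pilot histogram on about $\sqrt n$ equal cells, truncated to $[1/B,B]$. By (A3), $\mathbb E\|\tilde f-f_0\|_1\to0$ uniformly.

Since $P_k(0)=0$, it suffices to estimate $\int\pi^i\psi g_0$ for $1\le i\le k$. For $i=1$, use the block average of $\xi\psi(Z)$. For $i\ge2$, take $K\asymp n^{\beta'}$ equal cells, with $\beta<\beta'<k/(k-1)$. Average the kernel

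$$\xi_1\psi(Z_1)\prod_{l=2}^i\frac{K\,\xi_l\,\mathbb I\{X_l\text{ and }X_1\text{ share a cell}\}}{\tilde f(X_1)}$$

over all ordered $i$-tuples of distinct observations in the block.

The conditional mean is $\int\pi\psi g_0\,(F/\tilde f)^{i-1}$, where $F$ is the cell average of $\pi f_0$. Since $\|F-\pi f_0\|_\infty=O(n^{(\beta-\beta')/d})$, the bias is $O(n^{(\beta-\beta')/d}+\|\tilde f-f_0\|_1)$.

Two tuples sharing $r\ge1$ indices have a nonzero product of kernels only if all $2i-r$ points lie in one cell. This has probability at most $(B/K)^{2i-r-1}$, so the expected absolute product is $O(K^{r-1})$. Such pairs form a fraction $O((n')^{-r})$ of all pairs. The variance is therefore $O(\sum_{r\le k}K^{r-1}(n')^{-r})$, which tends to zero because $\beta'(r-1)<r$ for $r\le k$. □

PROOF OF LEMMA 4

The signatures form a cone with nonempty interior in $\mathbb R^3$. Choose points $\sigma^{(l)}$ in this cone at which polynomials of degree at most $k$ can be uniquely interpolated, and let $Q_l$ be the Lagrange basis. Put $\mathcal D(Q)=\int Q(\sigma)\,d(\Pi-\Pi')$. For every $R>0$ and every $Q$ of degree at most $k$,

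$$\mathcal D(Q)=\sum_lc_l\,Q(R\sigma^{(l)}),\qquad c_l=\mathcal D\big(Q_l(\cdot/R)\big).$$

In particular $\sum_lc_l=0$. At the type with signature $R\sigma^{(l)}$, add the mass $\max(-c_l,0)$ to $\Pi$ and the mass $\max(c_l,0)$ to $\Pi'$. After division by their common total mass, the two laws are $k$-matched.

In (i), $\mathcal D$ vanishes on polynomials of degree at most one, so $c_l=O(R^{-2})$. The new types have $|\gamma|=O(R)$. The changes therefore have size $O(1/R)$, and we take $R$ large.

In (ii), carry out the same construction with $R=1$ inside the plane $\sigma_*+\sigma_0+\sigma_1=1$, where the signatures have nonempty relative interior. Then $|c_l|\le C(k,\pi_0)\zeta$. □

PROOF OF LEMMA 5

Given the types, generate a Poisson process with intensity $2n\bar g$ and delete values of $V$ according to $\pi$. Its points, in random order, are iid copies of $O$. Since $\int\bar g$ converges in probability to a number above $1/2$, there are at least $n$ points with probability tending to one. It therefore suffices to compare the two mixtures of Poisson processes. Under each mixture the cells are independent.

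Within a cell, the intensity of the observed points is linear in the signature. On the core it is $2n\sigma_*$ for incomplete cases and $2n(\sigma_0e_0+\sigma_1e_1)$ for complete cases. Off the core these intensities are $2n\chi\sigma_*$ and $2n(|\sigma|-\chi\sigma_*)e_0$, where $|\sigma|=\sigma_*+\sigma_0+\sigma_1$. The total intensity is $h|\sigma|$, with $h=2n/K\to0$.

The density of a configuration of $r$ points is $e^{-h|\sigma|}/r!$ times a product of $r$ linear functions of $\sigma$. Discard the configurations with $r>k$. For $r\le k$, replace the exponential by its Taylor polynomial of degree $k-r$. As there are finitely many types, these operations change the law by $O(h^{k+1})$ in $L_1$.

What remains is a polynomial of degree at most $k$ in $\sigma$, and its average is the same under both priors. Summing over the cells bounds the total variation distance by $O(Kh^{k+1})=O(n^{k+1}/K^k)$. □
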